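\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{algbox}{colback=gray!10,colframe=black,boxrule=0.5pt}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Fid}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PFR}{\textsf{PFR}}
\newcommand{\BSG}{\textsf{BSG}}
\DeclareMathOperator{\Tr}{Tr}

\title{Self-correction of stabilizer states\\ from the chain rule for entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

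\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{self-correction} of stabilizer states: from copies of an $n$-qubit state with stabilizer fidelity at least $\tau$, find a stabilizer state whose fidelity with it is at least $\tau^C$. Arunachalam and Dutt solved this in $\poly(n,1/\tau)$ time under an algorithmic polynomial Freiman--Ruzsa (\PFR) conjecture, which Arunachalam, Dutt, Grewal and Gupte later proved.

We give a short unconditional proof that uses neither the Balog--Szemer\'edi--Gowers theorem nor any form of \PFR. The algorithm repeats one operation on a pair of distributions, and its analysis rests on the chain rule for entropy.

We also give a brief proof that self-correction yields structured stabilizer decompositions. With the existential \PFR{} theorem as a black box, our algorithm recovers the Gowers-norm version of self-correction and the algorithmic \PFR{} theorem.
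\end{abstract}

\part{Introduction}

\section{Introduction}

Many arguments in combinatorics and computer science split an object into a structured part and a part that looks random. For functions on $\FF_2^n$, the Gowers-$3$ norm detects quadratic structure, and Tulsiani and Wolf~\cite{TW14} showed how to compute that structure. For quantum states, stabilizer states take the place of quadratic phases~\cite{AD25,BvDH25,MT25}; see~\cite{BCDG26} for a survey. The relevant quantity is the \emph{stabilizer fidelity} $\Fid(\ket\psi)$, the maximum of $|\ip{\phi}{\psi}|^2$ over stabilizer states $\ket\phi$. Arunachalam and Dutt~\cite{AD26a} studied the following problem, which they named self-correction.
\begin{quote}\centering
\emph{Given copies of $\ket\psi$ with $\Fid(\ket\psi)\ge\tau$, how quickly can one find\\ a stabilizer state that has fidelity $\tau^{O(1)}$ with $\ket\psi$?}
\end{quote}
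Their main theorem gives a polynomial-time algorithm, conditional on an algorithmic form of the \PFR{} theorem of Gowers, Green, Manners and Tao~\cite{GGMT25}. Arunachalam, Dutt, Grewal and Gupte~\cite{ADGG26} then removed the condition.

The combined proof takes more than fifty pages. It converts the promise into a bound on the Gowers norm, builds a membership test for a Balog--Szemer\'edi--Gowers (\BSG) set, and then simulates the recursion in the proof of \PFR. These tools were designed to show that a good subspace exists. In self-correction, however, the promise already supplies one, namely the stabilizer group of the closest stabilizer state. This suggests a second question.
\begin{quote}\centering
\emph{Can the promised stabilizer state replace additive combinatorics in the analysis?}
\end{quote}

\subsection{Main results}
We show that it can.

\textbf{\emph{1. Self-correction.}} We prove the main theorem of~\cite{AD26a} (Theorem~1.3 there) without its conjectural hypothesis.

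\begin{theorem}[Self-correction]\label{thm:main}
There is a universal constant $C>1$ for which the following holds. Let $\tau,\delta\in(0,1]$, and let $\ket\psi$ be an $n$-qubit state with $\Fid(\ket\psi)\ge\tau$. Using $\poly(n,1/\tau,\log(1/\delta))$ time and copies of $\ket\psi$, one can find, with probability at least $1-\delta$, a stabilizer state $\ket\phi$ with $|\ip\phi\psi|^2\ge\tau^C$. Each measurement acts on at most two copies.
\end{theorem}

Apart from textbook probability and information theory, the proof imports only Bell difference sampling and the Clifford normal form of a Pauli subgroup. Table~\ref{tab} compares it with earlier work.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
 & Fidelity & Time & Additive combinatorics\\\hline
\cite{CGYZ25} & $\tau-\varepsilon$ & $\poly(n,1/\varepsilon)\,(1/\tau)^{O(\log 1/\tau)}$ & none\\\hline
\cite{AD26a} & $\tau^C$ & $\poly(n,1/\tau)$, conditional & \BSG{} test, algorithmic \PFR{} assumed\\\hline
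\cite{AD26a,ADGG26} & $\tau^C$ & $\poly(n,1/\tau)$ & \BSG{} test, proof of \PFR{} simulated\\\hline
\emph{This work} & $\tau^C$ & $\poly(n,1/\tau)$ & none\\\hline
\end{tabular}
\caption{Finding a stabilizer state from copies of $\ket\psi$ when $\Fid(\ket\psi)\ge\tau$.}\label{tab}
\end{table}

\textbf{\emph{2. Finding a subspace.}} The central step is classical. For $g:\FF_2^d\to[0,1]$, write $\|g\|=\sum_x g(x)$. A \emph{coin} for $g$ is a procedure that takes $x$ and returns a fresh bit with mean $g(x)$. We write $H$ for Shannon entropy, and $\pi\nu$ for the image of a distribution $\nu$ under a map $\pi$. Logarithms are in base $2$.

\begin{theorem}\label{thm:subspace}
Let $g:\FF_2^d\to[0,1]$ be nonzero, let $\nu=g/\|g\|$, and let $K\ge2$ be a power of two. Suppose that some unknown subspace $L$, with quotient map $\pi:\FF_2^d\to\FF_2^d/L$, satisfies
\[
|L|\le K\|g\|\qquad\text{and}\qquad H(\pi\nu)\le\log K .
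\]
Given $K$, samples from $\nu$ and a coin for $g$, a $\poly(d,K)$-time algorithm finds, with probability at least $0.6$, a basis of a subspace $V$ such that $|V|\le K^{100}|L|$ and some coset of $V$ has $\nu$-mass at least $K^{-200}/8$.
\end{theorem}

\textbf{\emph{3. Consequences.}} For completeness, we also prove the decomposition theorem of~\cite{AD26a} (Theorem~\ref{thm:decomp} below). We then combine Theorem~\ref{thm:subspace} with the existential \PFR{} theorem to obtain self-correction under a Gowers-norm promise and the algorithmic \PFR{} theorem of~\cite{ADGG26}. These last two corollaries are the only places where \PFR{} is used.

\subsection{Proof sketch of self-correction}\label{sec:sketch}
Let $L\le\FF_2^{2n}$ be the unsigned stabilizer group of the closest stabilizer state, and let $\pi$ be its quotient map. They appear only in the analysis.

\textbf{\emph{(i) A starting distribution.}} Let $f(x)=\langle\psi|W_x|\psi\rangle^2$, where $W_x$ is the Pauli operator labelled by $x$. Take two Bell difference samples $a,b$, and let $\nu(y)\propto f(y+a)f(y+b)$. With probability $\poly(\tau)$, we have $H(\nu)\ge n-k$ and $H(\pi\nu)\le k$ for some $k=O(\log(2/\tau))$, and a random walk samples $\nu$.

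\textbf{\emph{(ii) Exchanging entropy.}} Draw a polynomially long list of samples from $\nu$. Let $X$ be a uniform entry of the list, and let $Y\sim\nu$ be independent of it. Repeat the following step: draw $z$ from the law of $X+Y$, and replace the two laws by
\begin{equation}\label{eq:step}
X_{\rm new}\sim(X\mid X+Y=z),\qquad Y_{\rm new}\sim X+Y .
\end{equation}
By the chain rule, $H(X)+H(Y)$ is conserved on average, and $H(\pi X)+H(\pi Y)$ does not increase on average. The second quantity starts at no more than $2k$, and $H(Y)\le n+H(\pi Y)$. So $Y$ gains at most $3k$ bits in expectation \emph{however many steps we take}, and $X$ loses the same amount.

After a large random number of steps, $X$ is therefore still spread over a $2^{-O(k)}$ fraction of the list, while $H(X+Y)-H(Y)$ is tiny. Then $Y$ is almost invariant under the span $V$ of the differences of the likely values of $X$. This forces $\dim V\le n+O(k)$, and one coset of $V$ contains a $2^{-O(k)}$ fraction of the list.

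\textbf{\emph{(iii) Measuring.}} We put $V$ in normal form with a Clifford circuit and measure one copy of $\ket\psi$. The outcome is a good stabilizer state with probability $\poly(\tau)$.

\paragraph{Comparison to prior work.}
Sums, fibres and their behaviour under a quotient map are the basic tools of~\cite{GGMT25}, and the same conservation law underlies channel polarization~\cite{Ari09}. The closest algorithm is that of~\cite{ADGG26}. It implements sums and fibres with samplers and coins, and it corrects a biased sampler by a lazy random walk; both devices appear here too. It guesses among five operations for $O(\log\log K)$ rounds, relying on the entropy decrement of~\cite{GGMT25}. Our process has one operation and needs no decrement theorem. Because the law of $X$ is stored explicitly, costs add across rounds instead of multiplying, so polynomially many rounds are affordable.

Revealing noisy observations until little information remains is the idea behind stochastic localization~\cite{Eld13} and correlation rounding~\cite{RT12}. Step (i) is a dependent random choice in the spirit of~\cite{Gow98}. Step (iii) is a version of the last step of the inverse theorems in~\cite{AD25,BvDH25,MT25}.

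\subsection{Open questions}
\begin{enumerate}
\item \emph{The exponent.} Our constant $C$ is very large, and we have not optimized it. How close to $1$ can it be in polynomial time?
\item \emph{Another proof of \PFR.} Can the total entropy exchanged by~\eqref{eq:step} be bounded directly in terms of the entropic doubling of $\nu$, without first producing $L$?
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects standard facts. Part II proves Theorems~\ref{thm:main} and~\ref{thm:subspace}: Section~\ref{sec:components} carries out step (i), and Section~\ref{sec:algorithm} carries out steps (ii) and (iii). Part III contains the consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weyl operators and stabilizer states}
For $x=(v,w)\in\FF_2^{2n}$, let $W_x=\bigotimes_j i^{v_jw_j}X^{v_j}Z^{w_j}$. These Hermitian operators satisfy $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic form. A \emph{Lagrangian} is an $n$-dimensional subspace on which the form vanishes. Its Weyl operators have a joint eigenbasis, and the stabilizer states are the vectors in these bases. We describe a stabilizer state by a Clifford circuit that prepares it.

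For the unknown state $\ket\psi$, put
\[
f(x)=\langle\psi|W_x|\psi\rangle^2,\qquad p=2^{-n}f,\qquad q(x)=\sum_y p(y)p(x+y),\qquad r=2^nq .
\]
Expanding one factor $\Psi=|\psi\rangle\langle\psi|$ of $f(x)=\Tr(\Psi W_x\Psi W_x)$ in the Weyl basis gives
\begin{equation}\label{eq:dual}
f(x)=\sum_\xi p(\xi)(-1)^{[x,\xi]} .
\end{equation}
Taking $x=0$ shows that $p$, and hence $q$, is a probability distribution. Both are at most $2^{-n}$ everywhere.

\begin{fact}\label{fact:p}
(a) Every subspace $V$ and every $x$ satisfy $p(x+V)\le p(V)$.
(b) If $L$ is a Lagrangian with eigenbasis $\{\ket{\phi_j}\}$, then $p(L)=\sum_j|\ip{\phi_j}{\psi}|^4$.
\end{fact}
\begin{proof}
By~\eqref{eq:dual}, $p(x+V)=2^{-n}|V|\sum_{\xi\in V^\perp}p(\xi)(-1)^{[x,\xi]}$, which is largest at $x=0$. For (b), a Clifford change of basis takes $L$ to the span of $Z_1,\dots,Z_n$. The statement is then Parseval's identity for the function $j\mapsto|\ip{j}{\psi}|^2$.
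\end{proof}

\subsection{Useful facts and subroutines}

\begin{fact}[Bell difference sampling {\cite[Theorem 3.2]{GNW21}}]\label{fact:bell}
Two Bell measurements, each on two copies of $\ket\psi$, produce a sample from $q$ in time $O(n)$.
\end{fact}

\begin{fact}[Normal form \cite{FCY04,AG04}]\label{fact:normal}
From a basis of $V\le\FF_2^{2n}$ one can compute, in $\poly(n)$ time, a Clifford circuit that conjugates the Weyl operators of $V$, up to phases, onto the group generated by $X_1,\dots,X_s,Z_1,\dots,Z_u$, for some $0\le s\le u\le n$.
\end{fact}

\paragraph{A coin for $f$.} Measure $W_x$ on $R$ copies, and return $1$ with probability equal to the square of the average outcome. This bit has mean $f(x)+(1-f(x))/R$. So an algorithm that makes at most $Q$ tosses of an exact coin for $f$ can be simulated with $QR$ copies, up to total variation error $Q/R$. We work with exact coins until Section~\ref{sec:together}.

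\paragraph{Entropy.} Besides concavity, the chain rule and data processing, we use two bounds. First, if $Y\sim\rho$ and $w$ is any distribution, then nonnegativity of relative entropy and Jensen's inequality give
\begin{equation}\label{eq:gibbs}
H(\rho)\le\Exp\log\frac1{w(Y)}\le\log\Exp\frac1{w(Y)} .
\end{equation}
Second, distributions $\mu,\mu'$ on a set of at most $N$ points satisfy
\begin{equation}\label{eq:cont}
|H(\mu)-H(\mu')|\le2\sum_i\sqrt{|\mu(i)-\mu'(i)|}\le2\sqrt{N\|\mu-\mu'\|_1} .
\end{equation}
Both steps of~\eqref{eq:cont} are Cauchy--Schwarz; the first uses that the derivative of $x\log x$ has norm $\log e<2$ in $L^2[0,1]$.

\part{Self-correction of stabilizer states}

\section{Algorithmic components}\label{sec:components}
Assume that $\Fid(\ket\psi)\ge\tau$. Let $L$ be the Lagrangian of a closest stabilizer state, and let $\pi$ be its quotient map. Fact~\ref{fact:p}(b) gives
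\begin{equation}\label{eq:mass}
p(L)\ge\tau^2,\qquad q(L)\ge p(L)^2\ge\tau^4 .
\end{equation}
Let $\theta=\tau^{20}/2$, and let $K$ be the least power of two that is at least $4/\theta^3$. Draw $a,b\sim q$ independently, and define
\[
g(y)=f(y+a)f(y+b),\qquad \nu=g/\|g\|,\qquad \kappa=\Exp_{y\sim q}g(y).
\]
Two tosses of the coin for $f$ give a coin for $g$. Note that $2^n\kappa\le\|g\|\le2^n$.

\subsection{Concentrating on few cosets}

\begin{lemma}\label{lem:shifts}
With probability at least $1/K$ over $a$ and $b$, all of the following hold:
\begin{enumerate}[$(i)$]
\item $\kappa\ge1/K$, and hence $\|g\|\ge2^n/K$;
\item $H(\pi\nu)\le\log K$;
\item $\Exp[1/r(Y+Y')]\le K$ for independent $Y,Y'\sim\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:dual} and~\eqref{eq:mass}, keeping only the terms with $\xi\in L$,
\[
\sum_{y,a\in L}q(y)q(a)f(y+a)=\sum_\xi p(\xi)\Big(\sum_{a\in L}q(a)(-1)^{[a,\xi]}\Big)^2\ge p(L)q(L)^2\ge\tau^{10}.
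\]
Jensen's inequality now gives
\[
\Exp_{a,b}[\one_{a,b\in L}\,\kappa]=\Exp_{y\sim q}\Big(\sum_{a\in L}q(a)f(y+a)\Big)^2\ge\tau^{20}=2\theta .
\]
Since $\kappa\le1$, with probability at least $\theta$ we have both $b\in L$ and $\kappa\ge\theta$.

Next define
\[
R_1=\one_{b\in L}\sum_y\frac{g(y)}{2^n\,p(y+L)},\qquad R_2=\sum_{y,y'}\frac{g(y)g(y')}{4^n\,r(y+y')},
\]
with sums over the support of $g$, and with $R_1=0$ if $b\notin L$. The denominators that occur are positive. Because $q\le2^{-n}$,
\[
\Exp_b[\one_{b\in L}f(y+b)]\le p(y+L),\qquad \Exp_b[f(y+b)f(y'+b)]\le r(y+y').
\]
As $\sum_yf(y+a)=2^n$, it follows that $\Exp R_1\le1$ and $\Exp R_2\le1$. So $R_1+R_2>4/\theta$ with probability at most $\theta/2$.

Thus, with probability at least $\theta/2\ge1/K$, we have $b\in L$, $\kappa\ge\theta$ and $R_1+R_2\le4/\theta$. Then $(i)$ holds, and $\|g\|\ge\theta2^n$ gives
\[
\Exp\frac1{p(Y+L)}\le\frac{R_1}{\theta}\le K,\qquad \Exp\frac1{r(Y+Y')}\le\frac{R_2}{\theta^2}\le K .
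\]
The second bound is $(iii)$. The first gives $(ii)$ by~\eqref{eq:gibbs} with $w=\pi p$.
\end{proof}

\subsection{Sampling by a random walk}

\begin{lemma}\label{lem:walk}
Suppose that $(i)$ and $(iii)$ hold. Using samples from $q$ and a coin for $g$, one can sample $\nu$ up to total variation error $\varepsilon$ in time $\poly(n,K,1/\varepsilon)$.
\end{lemma}
\begin{proof}
Draw $y\sim q$ and accept it with probability $g(y)$. By $(i)$, one of $\lceil K\ln(2/\varepsilon)\rceil$ attempts succeeds, except with probability $\varepsilon/2$. The accepted point has density $u_0(y)=q(y)\|g\|/\kappa\le K$ with respect to $\nu$.

From that point, run the following chain $P$: at $y$, draw $x\sim q$, and move to $y+x$ with probability $g(y+x)/2$. For $y\ne y'$,
\[
\nu(y)P(y,y')=\tfrac12\|g\|\,\nu(y)\nu(y')\,q(y+y')\ge\tfrac1{2K}\,\nu(y)\nu(y')\,r(y+y').
\]
The equality shows that $P$ is self-adjoint on $L^2(\nu)$. The chain is lazy, so its spectrum lies in $[0,1]$. After $j$ steps the density is $u_j=P^ju_0$. Put $D=u_j(Y)-u_j(Y')$ for independent $Y,Y'\sim\nu$. With inner products in $L^2(\nu)$,
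\[
\frac1{4K}\Exp[r(Y+Y')D^2]\le\langle u_j,(I-P)u_j\rangle\le\langle u_0,u_0\rangle\max_{0\le\lambda\le1}\lambda^{2j}(1-\lambda)\le\frac K{2j}.
\]
By Cauchy--Schwarz and $(iii)$,
\[
\Exp|u_j(Y)-1|\le\Exp|D|\le\sqrt{\Exp[r(Y+Y')D^2]\cdot\Exp[1/r(Y+Y')]}\le\sqrt{2K^3/j}.
\]
The left side is twice the total variation distance to $\nu$, so $j=\lceil2K^3/\varepsilon^2\rceil$ steps suffice.
\end{proof}

\section{The self-correction algorithm}\label{sec:algorithm}

\subsection{Finding a subspace of large mass}
Here we prove Theorem~\ref{thm:subspace}, so $g,\nu,K,L,\pi$ are as in its statement. Given a list $x_1,\dots,x_N\in\FF_2^d$, a distribution $\mu$ on $[N]$ and a function $h$ on $\FF_2^d$, write
\[
(\mu*h)(z)=\sum_i\mu(i)\,h(z+x_i).
\]
Let $\pi\mu$ denote the law of $\pi(x_I)$ for $I\sim\mu$.

The algorithm is~\eqref{eq:step} with one change. Coins give only additive estimates, so Bayes' rule cannot be applied accurately at a point $z$ of very small weight. We abort on seeing such a point, and we remove such points from the law of $Y$. The parameters, all $\poly(d,K)$, are
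\begin{gather*}
\Lambda=100\log K,\qquad N_0=d^2+d+4,\qquad N=4^\Lambda N_0,\qquad T=dN\Lambda,\\
m=8K\Lambda2^\Lambda(6T)^3,\qquad M=256\,T^2Nm\Lambda .
\end{gather*}

\begin{algbox}
\textbf{Algorithm 1:} \textsf{Find-Subspace}

\textbf{Input:} $K$, samples from $\nu$, and a coin for $g$.\quad \textbf{Output:} a basis of a subspace $V$.
\begin{enumerate}
\item Draw $x_1,\dots,x_N\sim\nu$ and a uniform $t^*\in\{0,\dots,T-1\}$. Let $\mu_0$ be uniform on $[N]$, and let $g_0=h_0=g$. Throughout, $\nu_t$ denotes $g_t/\|g_t\|$.
\item For $t=0,\dots,t^*-1$:
\begin{enumerate}
\item Define $h_{t+1}=\mu_t*h_t$, \ $s_t=1-(1-h_{t+1})^m$ \ and \ $g_{t+1}=s_t\cdot(\mu_t*g_t)$.
\item Draw $z\sim\mu_t*\nu_t$. With probability $1-s_t(z)$, abort.
\item For each $i$, let $c_i$ be the average of $M^2$ tosses of a coin for $g_t$ at $z+x_i$. Set $\mu_{t+1}(i)\propto\mu_t(i)c_i$. If all these products vanish, keep $\mu_t$.
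\end{enumerate}
\item Let $J=\{i:\mu_{t^*}(i)\ge1/(2N)\}$, and return a basis of $V=\mathrm{span}\{x_i+x_j:i,j\in J\}$.
\end{enumerate}
\end{algbox}

\paragraph{Implementation.} Only the list and the vectors $\mu_t$ are stored; the entries of $\mu_t$ are rationals of polynomial length. The other objects are accessed as follows.
\begin{itemize}
\item To toss a coin for $h_t$ at $z$, draw $i_j\sim\mu_j$ for each $j<t$ and toss the coin for $g$ at $z+\sum_jx_{i_j}$. The OR of $m$ tosses for $h_{t+1}$ is a toss for $s_t$.
\item A toss for $g_{t+1}$ at $z$ is the AND of one toss for $s_t$ at $z$ and one toss for $g_t$ at $z+x_i$, where $i\sim\mu_t$. So a toss for $g_t$ costs $mt+1$ tosses for $g$.
\item To sample $\nu_t$, draw $y_0\sim\nu$. For $j<t$, set $y_{j+1}=y_j+x_{i_j}$ with $i_j\sim\mu_j$, and restart with probability $1-s_j(y_{j+1})$. An attempt ends at $y$ with probability $g_t(y)/\|g\|$, so it succeeds with probability $\|g_t\|/\|g\|$.
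\end{itemize}
We give up if a round needs more than $10T\Lambda$ attempts. The running time is then always $\poly(d,K)$. Until the end of the proof, we ignore this cutoff and let the loop run for $T$ rounds unless it aborts.

\paragraph{The potential.} Let $\ell=\log|L|$. For distributions $\mu$ on $[N]$ and $\rho$ on $\FF_2^d$, put
\[
A(\mu)=\log N-H(\mu)+3H(\pi\mu),\qquad B(\rho)=2\big(\ell-H(\rho)\big)+3H(\pi\rho).
\]
Since $H(\rho)\le\ell+H(\pi\rho)$,
\begin{equation}\label{eq:nonneg}
A(\mu)\ge\log N-H(\mu)\ge0,\qquad B(\rho)\ge H(\pi\rho)\ge\max\{0,\,H(\rho)-\ell\}.
\end{equation}
Define
\[
\Phi_t=A(\mu_t)+B(\nu_t)+\frac{\|g\|}{\|g_t\|},\qquad \Delta_t=H(\mu_t*\nu_t)-H(\nu_t)\ge0,
\]
and set $\Phi_{t+1}=\Lambda$ if round $t$ aborts. The last term of $\Phi_t$ is at least $1$.

In the next two claims, expectations are conditional on everything before round $t$. Let $I\sim\mu_t$ and $Y\sim\nu_t$ be independent. Then $Z=x_I+Y$ has law $\rho=\mu_t*\nu_t$. Let $\mu^z$ be the law of $I$ given $Z=z$. We treat the error-free step first.

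\begin{claim}\label{cl:ideal}
$\Exp A(\mu^Z)+B(\rho)\le A(\mu_t)+B(\nu_t)-\Delta_t$.
\end{claim}
\begin{proof}
The pairs $(I,Y)$ and $(I,Z)$ determine each other, as do $(\pi x_I,\pi Y)$ and $(\pi x_I,\pi Z)$. By the chain rule,
\begin{align*}
H(\mu_t)+H(\nu_t)&=H(Z)+H(I\mid Z),\\
H(\pi\mu_t)+H(\pi\nu_t)&=H(\pi Z)+H(\pi x_I\mid\pi Z)\ge H(\pi Z)+H(\pi x_I\mid Z).
\end{align*}
By the first line, the terms of $A+B$ without $\pi$ change by $\Delta_t-2\Delta_t$ on average. By the second, the terms with $\pi$ do not increase on average.
\end{proof}

\begin{claim}\label{cl:real}
If $\Phi_t<\Lambda$, then $\Exp\Phi_{t+1}\le\Phi_t-\Delta_t+1/T$.
\end{claim}
\begin{proof}
By~\eqref{eq:nonneg}, the hypothesis gives $\|g\|/\|g_t\|<\Lambda$. Let $E$ be the event that round $t$ does not abort, and let $\zeta=1-\Pr[E]$. Then
\[
\rho=(1-\zeta)\nu_{t+1}+\zeta\omega,\qquad \|g_{t+1}\|=(1-\zeta)\|g_t\|,
\]
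where $\omega$ is the law of $Z$ given an abort. Terms of weight zero are omitted throughout.

\emph{Aborting.} By induction $g_t\le h_t$, so
\[
\zeta\omega=(1-s_t)\rho\le\frac{(1-h_{t+1})^mh_{t+1}}{\|g_t\|}\le\frac1{m\|g_t\|}.
\]
As $|L|\le K\|g\|$, every coset of $L$ has $\omega$-mass at most $K\Lambda/(\zeta m)$. Hence $B(\omega)\ge H(\pi\omega)\ge\log\frac{\zeta m}{K\Lambda}$.

The entropy of a mixture with weights $1-\zeta$ and $\zeta$ is at least the average entropy of its parts, and exceeds that average by at most $\zeta\log(e/\zeta)$. Applying this to $\pi\rho$ and to $\rho$ gives
\begin{equation}\label{eq:B}
B(\rho)-(1-\zeta)B(\nu_{t+1})\ge\zeta\log\frac{\zeta m}{K\Lambda}-2\zeta\log\frac e\zeta
\ge\zeta\Lambda+3\zeta\log(6T\zeta)\ge\zeta\Lambda-\frac1{2T},
\end{equation}
by the choice of $m$ and the inequality $x\log x\ge-1$.

\emph{Estimating.} Given $z$, each $c_i$ differs from $g_t(z+x_i)$ by at most $1/(2M)$ in expectation. Also $\mu^z(i)=\mu_t(i)g_t(z+x_i)/(\mu_t*g_t)(z)$. The normalizations of two nonnegative vectors $v,v'$ are within $\ell_1$-distance $2\|v-v'\|_1/\|v\|_1$. This remains true if $v'=0$ and its normalization is replaced by any distribution. So, given $z$ and $E$, the expectation of $\|\mu_{t+1}-\mu^z\|_1$ is at most $1/\big(M(\mu_t*g_t)(z)\big)$.

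The probability of drawing $z$ and not aborting is $s_t(z)(\mu_t*g_t)(z)/\|g_t\|$. Since $s_t\le mh_{t+1}$ and $\|h_{t+1}\|=\|g\|$,
\[
\Exp\big[\one_E\|\mu_{t+1}-\mu^Z\|_1\big]\le\sum_z\frac{s_t(z)}{M\|g_t\|}\le\frac{m\Lambda}M .
\]
Now~\eqref{eq:cont}, Jensen's inequality and $A\ge0$ give
\begin{equation}\label{eq:A}
\Exp[\one_EA(\mu_{t+1})]\le\Exp A(\mu^Z)+8\sqrt{Nm\Lambda/M}=\Exp A(\mu^Z)+\frac1{2T}.
\end{equation}

\emph{Adding up.} By~\eqref{eq:B} and~\eqref{eq:A},
\begin{align*}
\Exp\Phi_{t+1}&=\Exp[\one_EA(\mu_{t+1})]+\zeta\Lambda+(1-\zeta)\Big(B(\nu_{t+1})+\frac{\|g\|}{\|g_{t+1}\|}\Big)\\
&\le\Exp A(\mu^Z)+B(\rho)+\frac{\|g\|}{\|g_t\|}+\frac1T .
\end{align*}
Claim~\ref{cl:ideal} completes the proof.
\end{proof}

\begin{claim}\label{cl:output}
If $\Phi_t<\Lambda$ and $\Delta_t\le1/(dN)$ at $t=t^*$, then $|J|\ge N_0$ and $\dim V\le\ell+\Lambda$.
\end{claim}
\begin{proof}
We have $\mu_t(J)\ge1/2$ and $H(\mu_t)\le1+\mu_t(J)\log|J|+(1-\mu_t(J))\log N$. With~\eqref{eq:nonneg}, this gives $\frac12\log(N/|J|)\le A(\mu_t)+1<\Lambda$. Hence $|J|\ge4^{-\Lambda}N=N_0$.

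Let $i,j\in J$ be distinct, and let $U$ be uniform on $\{0,x_i+x_j\}$ and independent of $Y\sim\nu_t$. The distribution $\mu_t$ is a mixture in which the uniform distribution on $\{i,j\}$ has weight $1/N$. Entropy is concave and does not decrease under convolution, so
\[
H(\mu_t*\nu_t)\ge\tfrac1NH(Y+U)+\big(1-\tfrac1N\big)H(Y).
\]
Thus $H(Y+U)-H(Y)\le N\Delta_t\le1/d$. For any $W$ independent of $(Y,U)$, data processing gives the Kaimanovich--Vershik inequality~\cite{KV83}
\[
H(Y+W+U)-H(Y+W)=\mathrm I(U;Y+W+U)\le\mathrm I(U;Y+U)=H(Y+U)-H(Y),
\]
where $\mathrm I$ is mutual information.

Choose a basis of $V$ consisting of vectors $x_i+x_j$, and add the corresponding independent variables $U$ to $Y$ one at a time. There are at most $d$ of them, each adds at most $1/d$ to the entropy, and their sum is uniform on $V$. Therefore
\[
\dim V\le H(\nu_t)+1\le\ell+B(\nu_t)+1\le\ell+\Lambda .\qedhere
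\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Let $k=\log K\ge1$. Concavity gives $\Exp H(\pi\mu_0)\le H(\pi\nu)\le k$, and $\nu\le K/|L|$ gives $H(\nu)\ge\ell-k$. So $\Exp\Phi_0\le8k+1$.

Let $\sigma$ be the first $t<T$ with $\Phi_t\ge\Lambda$, or $T$ if there is none. Summing Claim~\ref{cl:real} over $t<\sigma$ gives
\[
\Exp\Big[\Phi_\sigma+\sum_{t<\sigma}\Delta_t\Big]\le8k+2\le\Lambda/10 .
\]
We exclude four events, each of probability at most $1/10$.
\begin{enumerate}
\item $\sigma<T$. This is bounded by Markov's inequality, and it covers every abort before time $t^*$.
\item $t^*<\sigma$ and $\Delta_{t^*}>1/(dN)$. As $t^*$ is independent of the process, this has probability at most $dN\Lambda/(10T)=1/10$.
\item Some round $t<\sigma$ reaches the cutoff. Attempts in these rounds succeed with probability more than $1/\Lambda$, so this has probability at most $Te^{-10T}$.
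\item Some affine subspace of $\nu$-mass less than $4^{-\Lambda}/8$ contains $x_i$ for at least $N_0$ indices $i$. For a fixed affine subspace, the probability is at most $\binom N{N_0}(4^{-\Lambda}/8)^{N_0}\le(e/8)^{N_0}\le2^{-N_0}$. There are at most $2^{d^2+d}$ affine subspaces, so the total is at most $1/16$.
\end{enumerate}
Outside these events, Claim~\ref{cl:output} gives $|V|\le2^\Lambda|L|=K^{100}|L|$ and $|J|\ge N_0$. The points $x_i$ with $i\in J$ lie in one coset of $V$, so that coset has mass at least $4^{-\Lambda}/8=K^{-200}/8$.
\end{proof}

\subsection{Finding the stabilizer state}

\begin{lemma}\label{lem:round}
From a basis of $V\le\FF_2^{2n}$ and one copy of $\ket\psi$, one can find in $\poly(n)$ time a random stabilizer state $\ket\phi$ with $\Exp|\ip\phi\psi|^2\ge2^np(V)^2/|V|$.
\end{lemma}
\begin{proof}
Let $U$ be the circuit from Fact~\ref{fact:normal}. Measure $U\ket\psi$ in the computational basis, and return $U^\dagger\ket j$ on outcome $j$. For the analysis, we may change basis so that $U$ is the identity. Then $V$ is spanned by $X_1,\dots,X_s,Z_1,\dots,Z_u$, and $|V|=2^{s+u}$.

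Let $\varrho$ be the reduced state on the first $u$ qubits. Summing $f$ over all Weyl operators on these qubits gives
\[
2^np(V)\le2^u\Tr(\varrho^2)\le2^{-s}|V| .
\]
The span $V_0$ of $Z_1,\dots,Z_u$ has index $2^s$ in $V$. So Fact~\ref{fact:p}(a) gives $p(V_0)\ge2^{-s}p(V)\ge2^np(V)^2/|V|$. By Fact~\ref{fact:p}(b), the expected fidelity $\sum_j|\ip j\psi|^4$ is the $p$-mass of the span of $Z_1,\dots,Z_n$, which contains $V_0$.
\end{proof}

\subsection{Putting the steps together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that $\tau\le0.99$, and take $K=O(\tau^{-60})$ as in Section~\ref{sec:components}. One \emph{trial} draws $a,b\sim q$, runs \textsf{Find-Subspace} on $g$ with $d=2n$, and applies Lemma~\ref{lem:round} to its output, if there is one. Samples from $\nu$ come from Lemma~\ref{lem:walk}, and coins for $f$ are simulated as in Section~\ref{sec:prelim}. A trial makes at most $\poly(n,K)$ such calls. Hence, when the conclusions of Lemma~\ref{lem:shifts} hold, polynomial accuracy keeps the total simulation error below $0.1$.

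By Lemma~\ref{lem:shifts} and Theorem~\ref{thm:subspace}, with probability at least $1/(2K)$ the trial finds $V$ with $|V|\le K^{100}2^n$ and $\nu(x+V)\ge K^{-200}/8$ for some $x$, while $\nu(y)\le Kp(y+a)$ for all $y$. Fact~\ref{fact:p}(a) then gives $p(V)\ge K^{-201}/8$. By Lemma~\ref{lem:round}, the expected fidelity is at least $2\lambda$, where $\lambda=K^{-502}/128$. So a trial yields fidelity at least $\lambda$ with probability at least $\lambda/(2K)$.

Run $O((K/\lambda)\log(2/\delta))$ trials. Estimate the fidelity of each candidate to within $\lambda/4$ by measuring fresh copies in its stabilizer basis, and return the candidate with the largest estimate. With probability at least $1-\delta$, its fidelity is at least $\lambda/2$. As $\tau\le0.99$, this is at least $\tau^C$ for a universal $C$.

For $\tau>0.99$, constant factors cannot be absorbed in the exponent, so we find the closest stabilizer state $\ket\phi$ itself, as in~\cite{GIKL24}. Its trace distance from $\ket\psi$ is below $0.1$. Hence $|\langle\psi|W_x|\psi\rangle|$ is at least $0.8$ for $x\in L$ and at most $0.2$ otherwise, which lets us test membership in $L$. By~\eqref{eq:mass} we have $q(L)>0.96$, while a proper subspace of $L$ has $q$-mass at most $1/2$. So, with high probability, the members of $L$ among $O(n+\log(1/\delta))$ samples from $q$ span $L$. Measure $O(\log(2/\delta))$ copies in the eigenbasis of $L$ and return the majority outcome. With overall probability at least $1-\delta$ this is $\ket\phi$, whose fidelity is at least $\tau\ge\tau^C$.
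\end{proof}

\part{Decompositions and further consequences}

\section{Iterating self-correction}
The next statement is the decomposition theorem of~\cite{AD26a} (Result~1.4 there), and we use the same greedy iteration. The identity~\eqref{eq:energy} tolerates errors in the coefficients, so none of them needs to be re-estimated. A version that uses only copies of $\ket\psi$ is proved in~\cite{AD26b}.

\begin{theorem}\label{thm:decomp}
Let $0<\eta\le\varepsilon<1$ and $\delta\in(0,1)$. Suppose that $\mathcal A$ runs in time $T_{\mathcal A}$ and, on copies of any state of stabilizer fidelity at least $\varepsilon$, returns a stabilizer state of fidelity at least $\eta$, except with probability $\delta\varepsilon\eta/14$. Given a controlled unitary that prepares $\ket\psi$, one can find, with probability at least $1-\delta$, stabilizer states $\ket{\phi_i}$ and coefficients $|\beta_i|\le1$ such that
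\[
\ket\psi=\sum_{i=1}^k\beta_i\ket{\phi_i}+\alpha\ket{\phi^\perp},\qquad 0\le\alpha\le1,\qquad\alpha^2\Fid(\ket{\phi^\perp})<\varepsilon
\]
for some state $\ket{\phi^\perp}$. Here $k\le6/(\varepsilon\eta)\le6/\eta^2$. The algorithm calls $\mathcal A$ at most $k+1$ times and runs in time $\poly(n,1/\eta,\log(1/\delta),T_{\mathcal A})$.
\end{theorem}

With Theorem~\ref{thm:main} as $\mathcal A$, we get $k=\poly(1/\varepsilon)$ and running time $\poly(n,1/\varepsilon,\log(1/\delta))$.

\begin{proof}
Let $\ket R=\ket\psi-\sum_{i\le t}\beta_i\ket{\phi_i}$ be the current residual, let $\alpha$ be its norm, and put $\zeta=\sqrt{\varepsilon\eta}/4$. A linear combination of unitaries~\cite{CW12} prepares $\ket R/\alpha$ with a success flag, and it succeeds with probability $\alpha^2/(1+\sum_i|\beta_i|)^2\ge\alpha^2/(t+1)^2$. This also lets us estimate $\alpha$ to any inverse-polynomial accuracy.

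Run $\mathcal A$ on copies prepared in this way, allowing enough attempts for the case $\alpha^2\ge\varepsilon$. Stop if the attempts run out or no stabilizer state is returned. If $\mathcal A$ returns $\ket\phi$, use Hadamard tests on the $t+1$ terms of $c=\ip\phi R$ to find $\beta$ in the unit disc with $|\beta-c|\le\zeta$. Stop if $|\beta|<3\zeta$; otherwise append $\beta\ket\phi$ to the sum and repeat. At polynomial cost, all subroutines in the first $7/(\varepsilon\eta)$ rounds meet their guarantees with probability at least $1-\delta$. Assume that they do.

Whenever a term is appended, $|c|\ge2\zeta$, so
\begin{equation}\label{eq:energy}
\big\|\ket R-\beta\ket\phi\big\|_2^2=\alpha^2-|c|^2+|\beta-c|^2\le\alpha^2-3\zeta^2 .
\end{equation}
Thus $\alpha\le1$ throughout, and $k\le1/(3\zeta^2)\le6/(\varepsilon\eta)$. If $\alpha^2\Fid(\ket R/\alpha)\ge\varepsilon$, then both factors are at least $\varepsilon$. In that case $|c|\ge\sqrt{\varepsilon\eta}=4\zeta$, so the algorithm does not stop.
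\end{proof}

\section{Applications}
When the promise does not supply $L$, the existential \PFR{} theorem does.

\begin{theorem}[Entropic \PFR~\cite{GGMT25}]\label{thm:pfr}
Let $Y,Y'$ be independent and identically distributed on $\FF_2^d$, with $H(Y+Y')-H(Y)\le D$. Then some subspace $L$, with quotient map $\pi$, satisfies
\[
H(\pi Y)+\tfrac12\big(\log|L|-H(Y)\big)\le6D .
\]
\end{theorem}

The left side is the entropic Ruzsa distance from $Y$ to the uniform distribution on $L$. Since $H(Y)\le\log|L|+H(\pi Y)$, it follows that
\begin{equation}\label{eq:pfr}
H(\pi Y)\le12D,\qquad\log|L|\le H(Y)+12D .
\end{equation}

\subsection{Self-correction under a Gowers-norm promise}
Arunachalam and Dutt also state self-correction with a promise on $\Exp_{x\sim q}f(x)$, their proxy for the Gowers-$3$ norm~\cite[Theorem~4.1]{AD26a}.

\begin{corollary}
If $\Exp_{x\sim q}f(x)\ge\gamma>0$, then with probability at least $1-\delta$ one can find a stabilizer state of fidelity $\Omega(\gamma^{C'})$ with $\ket\psi$, using $\poly(n,1/\gamma,\log(1/\delta))$ time and copies. Here $C'$ is a universal constant.
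\end{corollary}
\begin{proof}
Let $\widehat q(\xi)=\sum_aq(a)(-1)^{[a,\xi]}$. By~\eqref{eq:dual},
\[
\Exp_{y,a\sim q}f(y+a)=\Exp_{\xi\sim p}\widehat q(\xi)^2\ge\Big(\Exp_{\xi\sim p}\widehat q(\xi)\Big)^2=\Big(\Exp_{x\sim q}f(x)\Big)^2\ge\gamma^2 .
\]
So $\Exp\kappa\ge\gamma^4$. Take $\theta=\gamma^4/2$ in Section~\ref{sec:components}, and drop $R_1$ and the conditions involving $L$ from the proof of Lemma~\ref{lem:shifts}. This gives $(i)$ and $(iii)$ with probability at least $1/K$.

In that case $H(Y)\ge n-\log K$ for $Y\sim\nu$, and~\eqref{eq:gibbs} with $w=q$ gives $H(Y)\le H(Y+Y')\le n+\log K$. By~\eqref{eq:pfr}, some $L$ has $H(\pi\nu)\le24\log K$ and $|L|\le K^{25}2^n\le K^{26}\|g\|$. Run the trials of Section~\ref{sec:together}, giving \textsf{Find-Subspace} the parameter $K^{26}$. A successful trial has $|V|\le K^{O(1)}2^n$ and $p(V)\ge K^{-O(1)}$, and the rest is unchanged.
\end{proof}

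\subsection{Algorithmic \PFR}
The following was first proved in~\cite{ADGG26}, improving on the $\poly(d,2^K)$-time algorithm of~\cite{ACDG26}.

\begin{corollary}
Let $K\ge2$, and let $S\subseteq\FF_2^d$ be nonempty with $|S+S|\le K|S|$. Given uniform samples from $S$ and membership queries, a $\poly(d,K)$-time algorithm finds, with probability at least $0.6$, a subspace of size at most $|S|$ such that $K^{O(1)}$ of its cosets cover $S$.
\end{corollary}
\begin{proof}
Take $g=\one_S$. By~\eqref{eq:pfr} with $D=\log K$, Theorem~\ref{thm:subspace} applies with parameter $O(K^{12})$. It gives $V$ with $|V|\le K^{O(1)}|S|$, one of whose cosets meets $S$ in a set $S'$ of size at least $K^{-O(1)}|S|$. Translates of $S'$ by elements of $S$ from distinct cosets of $V$ are disjoint subsets of $S+S$. So $S$ meets at most $K^{O(1)}$ cosets of $V$. Deleting $O(\log K)$ basis vectors, or all of them if there are fewer, makes $|V|\le|S|$ and multiplies the number of cosets by at most $K^{O(1)}$.
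\end{proof}

\end{document}
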